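# SHORT PROOFS OF THE BAHADUR–KIEFER REPRESENTATIONS IN LEAST ABSOLUTE DEVIATION REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the weak and strong rates found by Arcones (1998) for the Bahadur remainder of the least absolute deviation estimator, with nonrandom design and i.i.d. errors having a positive, regular density at the median. The weak rate follows from convexity, conditioning on the signs of the errors, and second moments. It requires only that the maximal leverage tend to zero. The strong rates, under the original design conditions, use a textbook inequality for half-spaces. The limit law and the almost sure limit set are incorrect as originally stated. We give counterexamples and prove corrected versions under modified design conditions.

*Key words and phrases*: Least absolute deviation, Bahadur–Kiefer representation, convexity, conditioning.

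## 1. Introduction

Let
$$Y_j=x_j'\beta+U_j,\qquad j=1,\dots,n,$$
where the $x_j\in\mathbb R^p$ are nonrandom and the $U_j$ are i.i.d., with distribution function $F$, median $0$ and density $f=F'(0)>0$ at the median. Let $\hat\beta_n$ be any measurable minimizer of $\sum_{j\le n}|Y_j-x_j'b|$, that is, a least absolute deviation (LAD) estimator. Put
$$V_n=\Big(\sum_{j\le n}x_jx_j'\Big)^{1/2},\qquad z_j=z_{n,j}=V_n^{-1}x_j,\qquad d_n=\max_{j\le n}|z_j|,\qquad a_n=\Big(\sum_{j\le n}|z_j|^3\Big)^{-1/2}.$$
Our subject is the remainder
$$R_n=2fV_n(\hat\beta_n-\beta)-\sum_{j\le n}\operatorname{sign}(U_j)z_j .$$

For the sample median, its exact behavior was found by Kiefer (1967). For general designs, the main results of Arcones (1998) are
$$a_nR_n=O_{\rm P}(1)\tag{1.1}$$
and, for a finite constant $c$,
$$\limsup_{n\to\infty}a_n(2\log\log n)^{-3/4}|R_n|=c\quad\text{a.s.},\tag{1.2}$$
under conditions recalled in Sections 2 and 3. Other bounds are due to Babu (1989) and He and Shao (1996). Knight (1997) treats autoregression. Wu (2007) allows dependent errors and Franguridi *et al.* (2021) use strong approximation, in both cases with a small loss in the rate.

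The proofs of (1.1) known to us control the score process uniformly over a ball. That of Arcones combines the asymptotic normality of $\hat\beta_n$, an approximate estimating equation and a bracketing inequality. His limit law uses a functional central limit theorem, and his strong results use the inequalities of Talagrand and Hoffmann-Jørgensen.

We need none of these tools. By convexity, $R_n$ can be located by evaluating the score at $2p$ points near the linear approximation of the estimator. That approximation depends only on the signs of the errors. Given the signs, the test points are therefore constants while the errors are still independent, and Chebyshev's inequality applies.

We keep Arcones's labels for the conditions. The results are as follows.

- Theorem 2.1 proves (1.1), his Theorem 2.3, without his condition (A.4).
- Theorem 2.2 gives the limit law. It corrects his Theorem 2.5, in which the covariance lacks a factor $4f$ and a truncation.
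- Theorem 3.1 is his general almost sure bound, unchanged.
- Theorem 3.2 proves (1.2) under the hypotheses of his Theorem 3.2, without (A.5). His description of the limit set is false under those hypotheses, even with the factor $4f$ restored. We prove it, and with it $c>0$, under two further conditions. Examples show that neither can be omitted.

Several ideas are borrowed. Ghosh (1971) used monotonicity in place of uniform estimates for sample quantiles. Pollard (1991), Niemiro (1992) and Hjort and Pollard (1993) developed the convexity method. For a sample quantile, conditioning on the number of observations below the true quantile is classical; see Kiefer (1967). In Section 3, the use of a random envelope follows Pollard (1990). The blocking scheme and the separate treatment of one large summand follow Arcones (1998), none of whose lemmas is assumed.

Below, $C$ denotes a constant that does not depend on $n$ and may change between appearances, and $e_1,\dots,e_p$ is the standard basis. We often use
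$$\sum_j z_jz_j'=I_p,\qquad \sum_j|z_j|^2=p,\qquad a_n^{-2}\le p\,d_n .$$

## 2. The weak representation of the LAD estimator

The basic conditions are these.

(A.1) $F$ has a density near $0$, which is continuous at $0$ with value $f>0$, and $F(u)=\frac12+fu+O(u^2)$ as $u\to0$.

(A.2) $V_n$ is nonsingular for large $n$.

(A.3) $d_n\to0$.

Fix $u_0>0$ such that $F$ is Lipschitz on a neighborhood of $[-u_0,u_0]$. The signs $\epsilon_j=\operatorname{sign}(U_j)$ are independent Rademacher variables. Define
$$\eta_n=\frac1{2f}\sum_j\epsilon_jz_j,\qquad \xi_j(u)=\operatorname{sign}(U_j-u)-\epsilon_j,\qquad D_n(t)=\sum_jz_j\{\xi_j(z_j't)+2fz_j't\}.$$
We shall show that $R_n$ is close to $D_n(\eta_n)$. The first lemma is deterministic.

**Lemma 2.1.** *Let $w\in\mathbb R^p$ and $h>0$. If*
$$|D_n(\eta_n+u/(2f))-w|\le h$$
*for the $2p$ vectors $u=w\pm2p^{1/2}he_i$, then $|R_n-w|\le6ph$.*

**Proof.** The convex function $t\mapsto\sum_j|U_j-z_j't|$ is minimized at $\hat t=V_n(\hat\beta_n-\beta)=\eta_n+R_n/(2f)$. It has the subgradient $-S(t)$, where
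$$S(t)=\sum_jz_j\operatorname{sign}(U_j-z_j't)=D_n(t)-2f(t-\eta_n).$$
Hence $S(t)'(\hat t-t)\ge0$ for every $t$. With $t=\eta_n+u/(2f)$, this reads
$$\{D_n(\eta_n+u/(2f))-u\}'(R_n-u)\ge0.\tag{2.1}$$
Let $y=R_n-w$. One of the vectors $v=\pm2p^{1/2}he_i$ satisfies $v'y\ge2h|y|$. Take $u=w+v$ and $b=D_n(\eta_n+u/(2f))-w$, so that $|b|\le h$. By (2.1),
$$h|y|\le(v-b)'y\le(v-b)'v\le6ph^2.\qquad\square$$

Write $E_\epsilon$ for expectation given all the signs. Conditionally, the $U_j$ are independent. For $|u|\le u_0$, $\xi_j(u)$ vanishes a.s. unless $\epsilon_ju>0$. In that case it equals $-2\epsilon_j$ with conditional probability $2|F(u)-\frac12|$, and is $0$ otherwise. Consequently, for $|u|,|v|\le u_0$,
$$E_\epsilon\xi_j(u)=-2f(u+\epsilon_j|u|)+O(u^2),\qquad \operatorname{Var}_\epsilon\xi_j(u)=4f(|u|+\epsilon_ju)+O(u^2),\tag{2.2}$$
$$E_\epsilon|\xi_j(u)-\xi_j(v)|^2\le8|F(u)-F(v)|\le C|u-v|.\tag{2.3}$$
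Here $u$ and $v$ may depend on the signs.

**Lemma 2.2.** *Assume* (A.1)–(A.3), *and let $s_n\to0$ be nonrandom vectors. Then*
$$a_nE_\epsilon D_n(\eta_n+s_n)\xrightarrow{\rm P}0,\qquad a_nD_n(\eta_n)=O_{\rm P}(1),\qquad a_n\{D_n(\eta_n+s_n)-D_n(\eta_n)\}\xrightarrow{\rm P}0 .$$

**Proof.** Let $t_n=\eta_n+s_n$. Since $E|\eta_n|^2=p/(4f^2)$, the event $(|\eta_n|+|s_n|)d_n\le u_0$ has probability tending to one. It depends only on the signs, and on it (2.2) gives
$$E_\epsilon D_n(t_n)=-2fQ+O(a_n^{-2}|t_n|^2),\qquad Q=\sum_j\epsilon_jz_j|z_j't_n| .$$

We bound $E|Q|^2$ by the usual leave-two-out computation. Let $q_j$ be $z_j|z_j't_n|$ with $\epsilon_j$ replaced by $0$ in $t_n$. Let $q_{j,i}$ be the same vector with both $\epsilon_j$ and $\epsilon_i$ replaced by $0$. Then
$$\Big|Q-\sum_j\epsilon_jq_j\Big|\le Ca_n^{-2},\qquad E|q_j|^2\le C|z_j|^4,\qquad |q_j-q_{j,i}|\le C|z_j|^2|z_i| .$$
For $i\ne j$, each of $q_{i,j}'q_j$, $q_i'q_{j,i}$ and $q_{i,j}'q_{j,i}$ is free of $\epsilon_i$ or of $\epsilon_j$. Therefore
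$$|E[\epsilon_i\epsilon_jq_i'q_j]|=|E[\epsilon_i\epsilon_j(q_i-q_{i,j})'(q_j-q_{j,i})]|\le C|z_i|^3|z_j|^3 .$$
Thus $a_n^2E|Q|^2\le C(d_n+a_n^{-2})\to0$, which proves the first claim.

Now let $s,t\in\{0,\eta_n,t_n\}$. On the same event, conditional independence and (2.3) show that each coordinate of $a_n\{D_n(t)-D_n(s)\}$ has conditional variance at most
$$Ca_n^2\sum_j|z_j|^3|t-s|=C|t-s| .$$
Since $D_n(0)=0$, the other two claims follow from the first and Chebyshev's inequality. □

**Theorem 2.1.** *Under* (A.1)–(A.3),
$$a_nR_n=a_nD_n(\eta_n)+o_{\rm P}(1)=O_{\rm P}(1).$$

**Proof.** Fix $M,\delta>0$ and a finite $\delta$-net $\mathcal N$ of the ball of radius $M$. By Lemma 2.2, with probability tending to one,
$$a_n|D_n(\eta_n+u/(2fa_n))-D_n(\eta_n)|\le\delta$$
for all of the finitely many vectors $u=w\pm4p^{1/2}\delta e_i$, $w\in\mathcal N$.

If also $a_n|D_n(\eta_n)|\le M$, choose $w\in\mathcal N$ within $\delta$ of $a_nD_n(\eta_n)$. Lemma 2.1, applied with $w/a_n$ and $h=2\delta/a_n$, gives $|a_nR_n-w|\le12p\delta$. Hence $a_n|R_n-D_n(\eta_n)|\le13p\delta$. As $a_nD_n(\eta_n)$ is tight, we may let $M\to\infty$. □

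This completes the proof of (1.1). For the limit law, Arcones imposes two more conditions.

(A.4) For each $\tau>0$, $\sum_j|z_j|\mathbf 1\{a_n|z_j|>\tau\}\to0$.

(A.5) For each $t$, $B_n(t):=a_n^2\sum_j|z_j't|z_jz_j'$ converges to a matrix $B(t)$.

The matrix that actually governs the limit is the truncated sum
$$B_n^*(t)=a_n^2\sum_{j\in J}|z_j't|z_jz_j',\qquad J=\{j\le n:a_n|z_j|\le1\}.$$
Both $B_n$ and $B_n^*$ are Lipschitz with constant $1$, so pointwise convergence is locally uniform.

**Theorem 2.2.** *Assume* (A.1)–(A.4) *and that $B_n^*(t)\to B^*(t)$ for each $t$. Then*
$$a_nR_n\xrightarrow{d}(4fB^*(g))^{1/2}\nu ,$$
*where $g\sim N(0,(2f)^{-2}I_p)$ and $\nu\sim N(0,I_p)$ are independent.*

**Proof.** By Theorem 2.1 and Lemma 2.2,
$$a_nR_n=\sum_ja_nz_j\{\xi_j(z_j'\eta_n)-E_\epsilon\xi_j(z_j'\eta_n)\}+o_{\rm P}(1).$$
Since $\eta_n$ is tight, it suffices to make the following estimates on $\{|\eta_n|\le T\}$, with $T$ fixed.

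By (A.4), $\pi_n:=\sum_{j\notin J}|z_j|\to0$. The conditional probability that $\xi_j(z_j'\eta_n)\neq0$ for some $j\notin J$ is at most $C\pi_n$. By the Cauchy–Schwarz inequality, the centerings of these terms total at most $Ca_n\sum_{j\notin J}|z_j|^2\le C\pi_n^{1/2}$. So only the sum $\zeta_n$ over $J$ matters.

By (2.2), the conditional covariance of $\zeta_n$ is
$$4fB_n^*(\eta_n)+4fa_n^2\sum_{j\in J}\epsilon_j(z_j'\eta_n)z_jz_j'+O(d_n).$$
The entries of the middle term are linear forms in $\eta_n$. Their coefficients have mean zero and variance at most $Ca_n^4\sum_J|z_j|^6\le Cd_n$, so this term is $o_{\rm P}(1)$. The conditional Lindeberg sum at level $4\tau$ is at most
$$C\sum_{j\in J}a_n^2|z_j|^3\mathbf 1\{a_n|z_j|>\tau\}\le C\sum_j|z_j|\mathbf 1\{a_n|z_j|>\tau\}\to0 .$$
Lindeberg's theorem, applied conditionally, gives for each $\lambda\in\mathbb R^p$
$$E_\epsilon e^{i\lambda'\zeta_n}-\exp\{-2f\lambda'B_n^*(\eta_n)\lambda\}\xrightarrow{\rm P}0 .$$
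Finally $\eta_n\xrightarrow{d}g$ by (A.3), and we take expectations. □

Theorem 2.5 of Arcones (1998) asserts the limit law $B(g)^{1/2}\nu$ under (A.1)–(A.5). A factor is certainly missing, because rescaling the errors changes that law and leaves $R_n$ unchanged. With the factor $4f$ inserted, his assertion holds *if and only if*
$$a_n^2\sum_{j\notin J}|z_j|^3\to0.\tag{2.4}$$
Indeed, (2.4) gives $B^*=B$. Conversely, every subsequence has a further subsequence along which $B_n^*$ converges, and the proof of Theorem 2.2 applies along it. Comparing second moments of the two limit laws gives $E\operatorname{tr}(B-B^*)(g)=0$. But $E\operatorname{tr}(B_n-B_n^*)(g)$ is a fixed positive multiple of the sum in (2.4).

*Example 2.1.* Let $p=1$. Take $x_j=j^{2/5}$ if $j$ is a twentieth power, and $x_j=1$ otherwise. Then $V_n^2\sim n$ and $a_n\sim5n^{1/8}$. Over the twentieth powers, $\sum|z_j|=O(n^{-1/20})$. Over the other indices, $a_n|z_j|=O(n^{-3/8})$ and $a_n^2\sum|z_j|^3=O(n^{-1/4})$. Thus (A.2)–(A.5) hold with $B(t)=|t|$. However, $B^*=0$, so $a_nR_n\to0$ in probability.

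## 3. The strong representation of the LAD estimator

We begin with the bound that needs no blocking.

**Theorem 3.1.** *Assume* (A.1), (A.2) *and, for some sequence $b_n$:*

(A.7) $(\log n)^{1/2}d_n\to0$;

(A.8) $\sum_n(\log n)^{1/2}\sum_{j\le n}|z_{n,j}|\mathbf 1\{|z_{n,j}|\ge b_n\}<\infty$;

(A.9) $b_n\ge a_n^{-1}(\log n)^{-1/4}$.

*Then $\limsup_n|R_n|/(b_n\log n)\le C$ a.s., for a finite constant $C$.*

We use the following standard inequality. Let $\mathcal C$ be a family of subsets of $\{1,\dots,n\}$ of VC dimension at most $v$. Let $\sigma_j$ be independent Rademacher variables, and let $c_j\in\mathbb R^p$. Then
$$E\exp\Big(\max_{A\in\mathcal C}\Big|\sum_{j\in A}\sigma_jc_j\Big|\Big)\le2\exp\Big(C_{v,p}\sum_j|c_j|^2\Big).\tag{3.1}$$
This is Dudley's sub-Gaussian bound, applied to each coordinate; see van der Vaart and Wellner (1996), Corollary 2.2.5, Lemma 2.2.7 and Theorem 2.6.4.

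From now on $J$ denotes any nonrandom subset of $\{1,\dots,n\}$. Put
$$H_n(J,t)=\sum_{j\in J}z_j\{\xi_j(z_j't)-E\xi_j(z_j't)\},$$
$$Z_n(J,s,h)=\max_{m\le n}\ \sup_{|t-s|\le h}|H_n(J\cap[1,m],t)-H_n(J\cap[1,m],s)| .$$
These suprema are measurable on the completed probability space. We omit $J$ when it is all of $\{1,\dots,n\}$. By (2.2),
$$D_n(t)=H_n(t)+O(a_n^{-2}|t|^2)\qquad\text{for }|t|d_n\le u_0.\tag{3.2}$$
Given $s$ and $h$ with $(|s|+h)d_n\le u_0$, call $j$ *active* if $|U_j-z_j's|\le h|z_j|$. These events are independent and have probabilities at most $Ch|z_j|$.

**Lemma 3.1.** *Assume* (A.1), (A.2) *and $(|s|+h)d_n\le u_0$. Then*
$$Z_n(J,s,h)\le2\sum_{j\in J,\ j\text{ active}}|z_j|+Cha_n^{-1}\Big(\sum_{j\in J}|z_j|\Big)^{1/2}.\tag{3.3}$$
*If $\lambda>0$ and $\lambda\max_{j\in J}|z_j|\le M$, then, with $C_M$ depending only on $M$, $p$ and $F$,*
$$Ee^{\lambda Z_n(J,s,h)}\le2\exp\Big(C_M\lambda^2h\sum_{j\in J}|z_j|^3\Big).\tag{3.4}$$

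**Proof.** For $|t-s|\le h$, the difference $\xi_j(z_j't)-\xi_j(z_j's)$ is bounded by $2$ and vanishes unless $j$ is active. The centerings thus total at most $Ch\sum_J|z_j|^2$, and the Cauchy–Schwarz inequality gives (3.3).

For (3.4) we symmetrize (van der Vaart and Wellner (1996), Lemma 2.3.6). This removes the centerings and inserts independent signs $\sigma_j$, at the price of doubling $\lambda$. The difference above, times $\mathbf 1\{j\le m\}$, is a signed sum of four indicators of sets of the form $\{j\le m:\pm(U_j-z_j't)>0\}$. Such sets are cut from the points $(j,U_j,z_j)\in\mathbb R^{p+2}$ by intersections of two half-spaces, so their VC dimension is bounded in terms of $p$.

Apply (3.1) given the $U_j$, with $c_j=8\lambda z_j\mathbf 1\{j\in J,\ j\text{ active}\}$. We get
$$Ee^{\lambda Z_n(J,s,h)}\le2E\exp\Big(C\lambda^2\sum_{j\in J,\ j\text{ active}}|z_j|^2\Big)\le2\exp\Big(\sum_{j\in J}Ch|z_j|\big(e^{C\lambda^2|z_j|^2}-1\big)\Big).$$
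Since $\lambda|z_j|\le M$, this yields (3.4). □

**Proof of Theorem 3.1.** By (A.7), $a_n^{-1}(\log n)^{1/4}\to0$. Replacing $b_n$ by $\min\{b_n,\,2d_n+a_n^{-1}(\log n)^{-1/4}\}$ preserves (A.8) and (A.9). We may therefore assume that $b_n\log n=o((\log n)^{1/2})$.

By Hoeffding's inequality and the Borel–Cantelli lemma, there is a constant $T$ such that a.s. $|\eta_n|\le T(\log n)^{1/2}$ for large $n$. Take $s=0$, $h=(T+1)(\log n)^{1/2}$ and $J=\{j:|z_j|<b_n\}$. By (3.4) and (A.9),
$$E\exp\{Z_n(J,0,h)/b_n\}\le2n^C .$$
Hence a.s. $Z_n(J,0,h)\le(C+2)b_n\log n$ for large $n$.

By (A.8), a.s. no index outside $J$ is active for large $n$. So (3.3) gives $Z_n(J^c,0,h)=o(a_n^{-1}(\log n)^{1/4})=o(b_n\log n)$. The error in (3.2) is $O(a_n^{-2}\log n)=o(b_n\log n)$. Thus a.s. $\sup_{|t|\le h}|D_n(t)|\le Cb_n\log n$ for large $n$. Apply Lemma 2.1 with $w=0$ and this bound; its test points eventually lie in the ball $|t|\le h$. □

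We turn to the exact rate. Write $\ell_n=2\log\log n$ and $\tilde R_n=a_n\ell_n^{-3/4}R_n$. Arcones's conditions are as follows.

(A.10) $\ell_n^{1/2}d_n\to0$.

(A.11) $\lim_{\delta\to0}\limsup_n\max_{n\le m\le(1+\delta)n}\|I_p-V_nV_m^{-1}\|=0$.

(A.12) There are $r,\tau>0$ such that $\sum_k\Delta_k<\infty$ for each $\gamma>1$, where, with $n=[\gamma^k]$,
$$\Delta_k=(\log k)^{1/2}\sum_{j\le n}|z_j|\exp\Big(-\frac{r(\log k)^{3/4}}{a_n|z_j|}\Big)\mathbf 1\{a_n|z_j|\ge\tau(\log k)^{-1/4}\}.$$

(A.13) $\lim_{\delta\to0}\limsup_n\max_{n\le m\le(1+\delta)n}|1-a_n/a_m|=0$.

To identify the limit set we add a Lindeberg condition and a growth condition.

(B.1) For each $\delta>0$, $a_n^2\sum_j|z_j|^3\mathbf 1\{a_n|z_j|>\delta\ell_n^{-1/4}\}\to0$.

(B.2) $\sum_{j\le n/\log n}(|z_{n,j}|^2+a_n^2|z_{n,j}|^3)\to0$.

**Theorem 3.2.** *Assume* (A.1), (A.2) *and* (A.10)–(A.13).

(i) *Almost surely, $\{\tilde R_n\}$ is bounded and its limit set is a nonrandom compact set. In particular,* (1.2) *holds with $0\le c<\infty$.*

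(ii) *If* (A.5) *and* (B.1) *also hold, the limit set is contained in*
$$K=\{(4fB(v))^{1/2}w:\ v,w\in\mathbb R^p,\ 4f^2|v|^2+|w|^2\le1\}.$$
*If* (B.2) *holds as well, the limit set equals $K$.*

The set $K$ is the one that Arcones describes through a reproducing kernel Hilbert space, with the factor $4f$ restored. It is not $\{0\}$, because $\sum_i\operatorname{tr}B(e_i)\ge1$. For $p=1$ it is the interval $[-2\cdot3^{-3/4},\,2\cdot3^{-3/4}]$, in agreement with Kiefer (1967). By the strong law, (B.1) and (B.2) hold for almost every i.i.d. design with finite third moment and nonsingular second moment matrix.

Define
$$\theta_n=\ell_n^{-1/2}\eta_n,\qquad X_n(J,t)=a_n\ell_n^{-3/4}H_n(J,\ell_n^{1/2}t).$$
One estimate will control the size of $X_n$, its oscillation, the blocking error and the truncation error.

**Lemma 3.2.** *Assume* (A.1), (A.2), (A.10) *and* (A.12). *There is a finite nondecreasing function $\omega$, with $\omega(0)=\omega(0+)=0$, that has the following property. Let $\gamma>1$, $s\in\mathbb R^p$, $h>0$ and $J_n\subset\{1,\dots,n\}$. Then, along $n=[\gamma^k]$,*
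$$\limsup_k a_n\ell_n^{-3/4}Z_n(J_n,\ell_n^{1/2}s,\ell_n^{1/2}h)\le\omega(h\rho)\quad\text{a.s.},\qquad\text{where }\rho=\limsup_k a_n^2\sum_{j\in J_n}|z_j|^3 .$$

**Proof.** Put
$$l=\log k\sim\ell_n/2,\qquad y_j=a_n|z_j|l^{-3/4},\qquad L=L_k=-\log(\Delta_k+k^{-2}).$$
Then $L\to\infty$, $L\le2l$ and $\sum_ke^{-L_k}<\infty$. Let $\kappa=2\max(r,\tau)$, and call $j$ *large* if $y_j>\kappa/L$.

A large index has $y_j\ge\tau/l$ and $e^{-r/y_j}\ge e^{-L/2}$. Hence
$$l^{1/2}\sum_{j\text{ large}}|z_j|\le e^{L/2}\Delta_k\le e^{-L/2}.$$
The probability that two large indices are active is therefore $O(e^{-L})$. For $\delta>0$, the probability that some large index with $y_j>\delta$ is active is $O(e^{r/\delta}\Delta_k)$. Both bounds are summable in $k$. By (3.3), the large indices contribute at most $2\delta$ to the upper limit for every $\delta$, and so contribute nothing.

Let $Z$ be the value of $Z_n$ on the remaining indices of $J_n$. For a positive integer $M$, take $\lambda=MLa_nl^{-3/4}$, so that $\lambda|z_j|\le M\kappa$ for these indices. Since $L\le2l$, (3.4) gives
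$$Ee^{\lambda Z}\le2\exp\{C_M'h(\rho+o(1))L\},$$
where $C_M'$ depends only on $M,\kappa,p$ and $F$. Thus, for large $k$,
$${\rm P}\{a_nl^{-3/4}Z>(2+C_M'h\rho)/M\}\le2e^{-L}.$$
The lemma follows with $\omega(x)=\inf_M(2+C_M'x)/M$. □

**Lemma 3.3.** *Assume* (A.1), (A.2) *and* (A.10)–(A.13).

(a) *For all $T,\varepsilon>0$ there is $\gamma>1$ such that, if $N=N(n)$ is the least term of $\{[\gamma^k]\}$ with $N\ge n$, then*
$$\limsup_n\Big(|\theta_n-\theta_N|+\sup_{|t|\le T}|X_n(t)-X_N(t)|\Big)\le\varepsilon\quad\text{a.s.}$$

(b) *Almost surely, $\theta_n$ is bounded and, for every $T$, $\sup_{|t|\le T}|X_n(t)|$ is bounded and*
$$\lim_{\delta\to0}\limsup_n\sup_{|s|\le T,\ |t-s|\le\delta}|X_n(t)-X_n(s)|=0 .$$

(c) *$\tilde R_n-X_n(\theta_n)\to0$ a.s.*

**Proof.** For any $\gamma$, apply Lemma 3.2 with $s=0$, and then at the points of a finite $\delta$-net. Almost surely,
$$\limsup\sup_{|t|\le T}|X_N(t)|\le\omega(T),\qquad\limsup\sup_{|s|\le T,\ |t-s|\le\delta}|X_N(t)-X_N(s)|\le2\omega(2\delta).\tag{3.5}$$
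With $A=V_n^{-1}V_N$ we have $z_{n,j}=Az_{N,j}$. Hence
$$X_n(t)=A_1X_N([1,n],A_2t),\qquad A_1=\frac{a_n}{a_N}\Big(\frac{\ell_N}{\ell_n}\Big)^{3/4}A,\qquad A_2=\Big(\frac{\ell_n}{\ell_N}\Big)^{1/2}A' .$$

Fix $\delta\in(0,1)$. By (A.11) and (A.13), if $\gamma$ is close enough to $1$, then $A$, $A_1$ and $A_2$ are eventually within $\delta$ of $I_p$. Let $m$ be the term preceding $N$ in $\{[\gamma^k]\}$, and let $J=(m,N]$. The same conditions let us arrange that
$$\sum_{j\in J}\big(|z_{N,j}|^2+a_N^2|z_{N,j}|^3\big)\le\delta .$$
Indeed, the full sum equals $p+1$ for both sample sizes $m$ and $N$, and for $j\le m$ the corresponding terms differ by factors uniformly close to $1$.

By Lemma 3.2 for this $J$, $\limsup_n\sup_{|t|\le2T}|X_N((n,N],t)|\le2\omega(2T\delta)$. Together with (3.5), this gives
$$\limsup_n\sup_{|t|\le T}|X_n(t)-X_N(t)|\le6\,\omega(2T\delta)+\delta\,\omega(2T)\quad\text{a.s.}$$
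Similarly,
$$\theta_n=(\ell_N/\ell_n)^{1/2}A\Big(\theta_N-(2f)^{-1}\ell_N^{-1/2}\sum_{n<j\le N}\epsilon_jz_{N,j}\Big).$$
The inequalities of Lévy and Hoeffding for Rademacher sums, with the Borel–Cantelli lemma, give $\limsup|\theta_N|\le C$ and $\limsup|\theta_n-\theta_N|\le C\delta^{1/2}$ a.s., where $C$ does not depend on $\gamma$ or $\delta$. This proves (a). Part (b) follows from (a), (3.5) and the bound on $\theta_N$.

For (c), let $c_n=a_n^{-1}\ell_n^{3/4}$. By (A.10), $c_n\ell_n^{-1/2}\to0$. So (3.2) gives $c_n^{-1}D_n(\ell_n^{1/2}t)=X_n(t)+o(1)$ uniformly on bounded sets. Use Lemma 2.1 with $w=c_nX_n(\theta_n)$ and $h=\delta c_n$. Its test points have the form $\ell_n^{1/2}(\theta_n+o(1))$, so by (b) its hypothesis eventually holds. Thus $\limsup|\tilde R_n-X_n(\theta_n)|\le6p\delta$ for every $\delta>0$. □

**Proof of Theorem 3.2.** (i) Boundedness follows from Lemma 3.3. Now fix $m$ and delete the terms $j\le m$ from $\theta_n$ and $X_n$. This changes $\theta_n$ by $o(1)$. By (3.3), it also changes $X_n$ by $o(1)$ uniformly on bounded sets, since $U_j\neq0$ makes these indices eventually inactive. By Lemma 3.3(b) and (c), the limit set of $\tilde R_n$ is therefore a.s. determined by $U_{m+1},U_{m+2},\dots$. By Kolmogorov's zero–one law, its distance from each rational point is a.s. constant.

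(ii) Fix $v\in\mathbb R^p$, and set
$$\Sigma=\begin{pmatrix}(2f)^{-2}I_p&0\\0&4fB(v)\end{pmatrix},\qquad\Gamma(x)=\inf\{|b|^2:\Sigma^{1/2}b=x\},\qquad K_v=\{x\in\mathbb R^{2p}:\Gamma(x)\le1\}.$$
We first show that the limit set of $(\theta_n,X_n(v))$ is a.s. contained in $K_v$, with equality under (B.2).

By (B.1), there are $\delta_n\to0$ such that $J_n=\{j:a_n|z_j|\le\delta_n\ell_n^{-1/4}\}$ satisfies $a_n^2\sum_{j\notin J_n}|z_j|^3\to0$. Let $\chi_n=(\theta_n,X_n(J_n,v))$. By Lemma 3.2 with $\rho=0$, $\chi_n-(\theta_n,X_n(v))\to0$ a.s. along each sequence $[\gamma^k]$.

The vector $\chi_n$ is a sum of $n$ independent centered vectors, uniformly of size $o(1/\ell_n)$. By (2.2), $\operatorname{Var}\xi_j(u)=4f|u|+O(u^2)$ and $E[\epsilon_j\xi_j(u)]=O(|u|)$. So $\ell_n\operatorname{Cov}\chi_n$ has diagonal blocks $(2f)^{-2}I_p$ and $4fB_n(v)+o(1)$, and off-diagonal blocks $O(a_n^{-1}\ell_n^{1/4})$. It therefore tends to $\Sigma$. Taylor's formula now gives
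$$\ell_n^{-1}\log E\exp(\ell_n\lambda'\chi_n)\to\tfrac12\lambda'\Sigma\lambda\qquad(\lambda\in\mathbb R^{2p}).$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6), this convergence implies, for closed $\mathcal F$ and open $\mathcal G$,
$$\limsup_n\frac{\log{\rm P}\{\chi_n\in\mathcal F\}}{\log\log n}\le-\inf_{\mathcal F}\Gamma,\qquad\liminf_n\frac{\log{\rm P}\{\chi_n\in\mathcal G\}}{\log\log n}\ge-\inf_{\mathcal G}\Gamma.\tag{3.6}$$

For $\mathcal F=\{x:\operatorname{dist}(x,K_v)\ge\varepsilon\}$ the infimum exceeds $1$, so the probabilities are summable along $[\gamma^k]$. The Borel–Cantelli lemma and Lemma 3.3(a) give the inclusion.

Assume (B.2), and let $m_k=2^{k\lceil2\log_2k\rceil}$. This is a subsequence of the powers of $2$, with $\log\log m_k\sim\log k$ and $m_{k-1}\le m_k/\log m_k$ for large $k$. Write $\chi_{m_k}=\chi_k^{(1)}+\chi_k^{(2)}$, where $\chi_k^{(1)}$ collects the terms $j\le m_{k-1}$. By (B.2), the argument for (3.6) applies to $\chi_k^{(1)}$ with $\Sigma$ replaced by $0$, and to $\chi_k^{(2)}$ with the same $\Sigma$. In particular, $\chi_k^{(1)}\to0$ a.s.

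The $\chi_k^{(2)}$ are independent. If an open set $\mathcal G$ meets $\{\Gamma<1\}$, then ${\rm P}\{\chi_k^{(2)}\in\mathcal G\}\ge1/k$ for large $k$. By the second Borel–Cantelli lemma, $\mathcal G$ is visited infinitely often. Since $\{\Gamma<1\}$ is dense in $K_v$, equality follows.

The map $v\mapsto K_v$ is continuous in the Hausdorff distance. By Lemma 3.3(b), the conclusions just proved for rational $v$ therefore hold for all $v$ on a single event of probability one. On that event, again by Lemma 3.3(b), $(v,y)$ is a limit point of $(\theta_n,X_n(\theta_n))$ exactly when it is a limit point of $(\theta_n,X_n(v))$. Since $\theta_n$ is bounded and
$$K=\{y:(v,y)\in K_v\text{ for some }v\},$$
Lemma 3.3(c) completes the proof. □

Finally, neither added condition can be omitted from the assertion that the limit set equals $K$.

*Example 3.1.* The design of Example 2.1 satisfies (A.5), (A.10)–(A.13) and (B.2). Along $[\gamma^k]$, with $s=0$ and $h=T\ell_n^{1/2}$, a.s. no twentieth power is active for large $k$. Apply (3.3) to those indices, and Lemma 3.2 with $\rho=0$ to the others. Lemma 3.3 then gives $\tilde R_n\to0$ a.s., although $K\ne\{0\}$.

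*Example 3.2.* Let $x_j=1$ if $j$ is a power of $2$, and $x_j=0$ otherwise. Conditions (A.5), (A.10)–(A.13) and (B.1) hold. Here $R_n$ is the remainder for the median of $m=[\log_2n]+1$ observations. By Theorem 3.2(i) for the constant design, $a_nR_n=O((\log\log m)^{3/4})$ a.s. Again $\tilde R_n\to0$.
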